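# A NEAR-OPTIMAL APPROXIMATION SCHEME FOR PRE-INDEXING ATTACKS ON NEURAL SUBGRAPH RETRIEVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a pre-indexing attack, an adversary edits at most $B$ corpus graphs so as to maximize a retriever's pairwise hinge loss on a query workload. The QUPAC paper obtains a $(1-e^{-\beta})$-approximation under two assumptions: every graph violates or meets the margin in a $\beta$ fraction of its pairs, and no edit helps the retriever on any query. We delete the second assumption and raise the ratio to $1-\varepsilon$, for every $\varepsilon>0$. Our algorithm is deterministic and runs in time $|I|^{O(\kappa)}$ on an instance $I$, where $\kappa\le \ln(1+1/\beta)/(\beta\varepsilon^2)$, and $\kappa=O(1/(\beta\varepsilon))$ when the relevance classes are balanced. The exponent does not depend on the number of queries or candidate edits. We also show that it cannot be reduced to $\kappa^{1-\Omega(1)}$, unless 3-SAT with $n$ clauses can be solved in time $2^{n^{1-\Omega(1)}}$.

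## 1 INTRODUCTION

A neural subgraph retriever orders a corpus by a learned distance to the query, aiming to put first the graphs that contain the query. Anonymous (2026), henceforth *the QUPAC paper*, considers an adversary who alters the corpus before it is indexed. The adversary picks at most $B$ graphs, flips one node pair in each, and tries to maximize the ranking loss on a known workload.

Theorem 1 of that paper states that the resulting set function is monotone and $\beta$-submodular under the two assumptions above. Greedy selection then attains the ratio $1-e^{-\beta}$, which never exceeds $0.633$. The sharpest curvature-based analyses of greedy reach only about $\beta$ for large budgets (Appendix B).

**Our goal** We ask how well the optimal attack can be approximated in polynomial time, and how the running time must grow with the accuracy.

### 1.1 PRESENT WORK

**An approximation scheme under fewer assumptions** Theorem 1 gives the ratio $1-\varepsilon$ for every budget, even when an edit hurts the retriever on some queries and helps it on others. It rests on three steps.

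— *Decomposition:* The loss is a weighted sum of products of two counts. Whenever both counts can vary, each has a large constant part.

— *Conditioning:* We round a Sherali–Adams relaxation using a separate potential for each product. The standard entropy potential would put the logarithm of the number of edits into the exponent, giving quasi-polynomial time. Ours avoids this and yields a relative error.

— *Rounding:* A convexified pipage step enforces the budget.

**A stronger guarantee for sorting** Under both original assumptions, sorting the graphs by standalone gain already attains $\max\{2\beta/(1+\beta),\ \beta N/(\beta N+B-1)\}$ on a corpus of size $N$ (Proposition 3).

**Nearly matching lower bounds** Theorem 6 shows, under stated complexity hypotheses, that the exponent must grow with $1/\varepsilon$, and that our exponent $\kappa$ is optimal up to a factor $\kappa^{o(1)}$.

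## 2 PRELIMINARIES

**Notation** The corpus is indexed by $C=[N]$ and the workload by $Q$. Graph $G_c$ has a finite set $\Gamma_c$ of *edits* that preserve all its relevance labels on $Q$. This set includes the empty edit $\perp$. A query $q$ splits $C$ into positives $C_q^+$ and negatives $C_q^-$. Queries with an empty class contribute no loss and are discarded. We fix any $\lambda\in[0,1/2]$ such that all classes have size at least $\lambda N$; the choice $\lambda=0$ is always allowed.

**Positions and loss** Given the distance $\mathrm d_\theta$ and margin $\gamma$, the *position* of $c$ under edit $a\in\Gamma_c$ is
$$x_q(c,a)=\mathrm d_\theta(G_q,G_c\oplus a)+\gamma\,\mathbf 1[c\in C_q^+].$$
An *attack* is a vector $\delta\in\prod_c\Gamma_c$, and its loss is
$$\mathcal L(\delta)=\sum_{q\in Q}\ \sum_{i\in C_q^+,\ j\in C_q^-}\big[x_q(i,\delta_i)-x_q(j,\delta_j)\big]_+ .\tag{1}$$
The pair $(i,j)$ is *active* if $x_q(i,\delta_i)\ge x_q(j,\delta_j)$.

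**Instances** An instance $I$ lists the classes, the rational positions and an integer budget $B\ge1$. Its bit length is $|I|$. The greedy attack already evaluates this entire table in its first iteration.

**The two assumptions** The QUPAC theorem uses the following conditions. The first is Eq. (24) of that paper, where $\beta\in(0,1]$ is called $\beta_0$.

**Assumption 1** (Overlap). For every attack, query and graph $c$, at least a $\beta$ fraction of the positive–negative pairs containing $c$ are active.

**Assumption 2** (One-sided edits). For every query, no edit decreases the position of a positive or increases the position of a negative.

Under Assumption 2, it suffices to check Assumption 1 on the clean corpus.

## 3 PROPOSED APPROACH

### 3.1 OPTIMIZATION TASK AND MAIN GUARANTEE

**Objective** An attack is *feasible* if $\delta_c\ne\perp$ for at most $B$ graphs. Let $\mathrm{OPT}$ be the largest feasible loss. In the notation of the QUPAC paper, $\mathrm{OPT}=\max_{|S|\le B}F(S,Q)$, where $F(S,Q)$ is the largest loss obtainable by editing only $S$.

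A ratio for $\mathcal L$ says little when most of the loss is present regardless of the attack. We therefore subtract a baseline $\mathcal L_0\ge0$, obtained by minimizing each term of (1) separately over its two edits. Under Assumption 2, $\mathcal L_0$ is the clean loss. We write $W=\mathcal L-\mathcal L_0$.

**Theorem 1** (Approximation scheme). *Suppose Assumption 1 holds. For $\varepsilon\in(0,1]$, let*
$$\kappa=\frac1{\beta\varepsilon^2}\,\ln\!\Big(1+\min\Big\{\frac1\beta,\ \frac{\varepsilon}{\sqrt\lambda}\Big\}\Big),\tag{2}$$
*where $\varepsilon/0=\infty$. Algorithm 1 runs in deterministic time $|I|^{O(\kappa)}$ and returns a feasible attack $\hat\delta$ with*
$$\mathcal L(\hat\delta)-\mathcal L_0\ \ge\ (1-\varepsilon)(\mathrm{OPT}-\mathcal L_0).$$
*In particular, $\mathcal L(\hat\delta)\ge(1-\varepsilon)\mathrm{OPT}$. If Assumption 2 also holds, the same ratio applies to the increase over the clean loss.*

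All results are proven in Appendix C.

### 3.2 CHARACTERIZATION OF THE OBJECTIVE

**Cells and anchors** Fix a query and sort all its distinct positions, over all graphs and edits. A *cell* $\omega$ is the open interval between two consecutive positions, and $w_\omega$ is its length. A positive *covers* $\omega$ when it lies to the right of $\omega$. A negative covers $\omega$ when it lies to the left. A graph is an *anchor* of $\omega$ if it covers $\omega$ under all its edits.

Let the smaller class of the query have size $p_\omega\le N/2$, with ties broken arbitrarily. Let $U_\omega^0$ and $V_\omega^0$ count the anchors in the smaller and larger class, respectively. Put $u_\omega(c,a)=1$ if $c$ is a non-anchor of the smaller class that covers $\omega$ under $a$, and put $u_\omega(c,a)=0$ otherwise. Define $v_\omega$ likewise for the larger class, and set
$$U_\omega(\delta)=\sum_c u_\omega(c,\delta_c),\qquad V_\omega(\delta)=\sum_c v_\omega(c,\delta_c).$$
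A cell is *coupled* if neither $u_\omega$ nor $v_\omega$ vanishes identically. Sums over $\omega$ range over the cells of all queries.

**Lemma 2** (Decomposition). *We have*
$$W=\sum_\omega w_\omega\big(V_\omega^0U_\omega+U_\omega^0V_\omega+U_\omega V_\omega\big).\tag{3}$$
*Under Assumption 1, every coupled cell satisfies*
$$U_\omega^0\ge\beta p_\omega,\qquad V_\omega^0\ge\beta(N-p_\omega)\ge\beta N/2.\tag{4}$$

**Sorting** A first consequence is that the interaction terms in (3) are small when the budget is small.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. For each graph, find the edit that increases the loss most when applied alone, and apply the best $B$ of these edits. The resulting attack approximates the maximum feasible value of $W$ within the ratio*
$$\max\Big\{\frac{2\beta}{1+\beta},\ \frac{\beta N}{\beta N+B-1}\Big\}.$$

For example, with $N=800$, $B=40$ and $\beta=0.2$, this ratio exceeds $0.80$, while $1-e^{-\beta}<0.19$.

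### 3.3 THE APPROXIMATION SCHEME

**Relaxation** Fix an integer $k\ge1$. Our linear program has a distribution $\mu_T$ on $\prod_{c\in T}\Gamma_c$ for each $T\subseteq C$ with $|T|\le3k$. These distributions must agree on common coordinates. For each $|T|\le2k$ and each assignment $\alpha$ of edits to $T$, we also require
$$\sum_{c\in C}\mu_{T\cup\{c\}}(\delta_T=\alpha,\ \delta_c\ne\perp)\ \le\ B\,\mu_T(\alpha).\tag{5}$$
The objective $\mathrm{val}(\mu)$ is (1), with the term for $(i,j)$ averaged under $\mu_{\{i,j\}}$. Every feasible attack gives a solution, so the optimum is at least $\mathrm{OPT}$.

**Conditioning** When $|T|\le 2k$ and $\mu_T(\alpha)>0$, let $\pi^{T,\alpha}$ be the product distribution whose $c$-th marginal is the law of $\delta_c$ under $\mu_{T\cup\{c\}}$ given $\delta_T=\alpha$. By (5), it makes at most $B$ edits in expectation. For a product distribution $\pi$, we write $W(\pi)$, $U_\omega(\pi)$ and $V_\omega(\pi)$ for expectations.

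**Lemma 4** (Conditioning). *Under Assumption 1, if $k\ge16\kappa$, then every solution $\mu$ has a conditioning with*
$$W(\pi^{T,\alpha})\ge\frac{\mathrm{val}(\mu)-\mathcal L_0}{1+\varepsilon/2}.$$

**Lemma 5** (Rounding). *Suppose Assumption 1 holds and $\beta N\ge2$. Given a product distribution $\pi$ that makes at most $B$ edits in expectation, one can find in deterministic polynomial time a feasible $\delta$ with $W(\delta)\ge(1-\frac2{\beta N})W(\pi)$.*

> **Algorithm 1: Condition and round**
>
> 1. Set $k=\lceil16\kappa\rceil$. If $N\le k$, solve the instance by enumeration and stop.
> 2. Find an optimal solution $\mu$ of the relaxation.
> 3. Among all conditionings $\pi^{T,\alpha}$, choose one that maximizes $W$.
> 4. Round it using Lemma 5 and return the result.

## 4 LIMITS ON THE RUNNING TIME

**Hypothesis** We avoid the Exponential Time Hypothesis, whose refutation was announced by OpenAI (2026). We use the weaker *Satisfiability Hypothesis* (SH; see Brunner et al., 2026) in the following form: for no $\zeta>0$ can 3-SAT with $n$ clauses be decided in deterministic time $2^{O(n^{1-\zeta})}$.

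**Theorem 6** (Lower bounds). *Consider the task of estimating $\mathrm{OPT}$ within a factor $1-\varepsilon$, on instances that satisfy both assumptions and have $B=N$.*

1. *For $\beta=\lambda=1/2$, the task is W[1]-hard with parameter $1/\varepsilon$.*
2. *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $(\beta_t,\lambda_t,\varepsilon_t)_{t\ge1}$ be rational parameters computable in time $\mathrm{poly}(t)$, with $\beta_t\le1/2$, $\varepsilon_t\le\varepsilon_0$ and $\kappa_t=\Theta(t)$, where $\kappa_t$ is given by (2). Under SH, there are no constants $D,\zeta>0$ for which a deterministic algorithm solves the task along this family in time*
$$2^{O(\kappa_t^D)}\,|I|^{O(\kappa_t^{1-\zeta})}.$$

For fixed $\beta\le1/2$, the best exponent in this sense is therefore $\varepsilon^{-1+o(1)}$ with balanced classes and $\varepsilon^{-2+o(1)}$ with arbitrary classes. For fixed small $\varepsilon$, it is $\beta^{-1+o(1)}$, so Assumption 1 cannot also be deleted. Since $B=N$, these bounds apply already to evaluating the single value $F(C,Q)$.

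## 5 CONCLUSION

The overlap condition behind the QUPAC guarantee implies much more than approximate submodularity. On its own, it permits approximation of the optimal attack to any fixed accuracy in polynomial time. Under SH, Eq. (2) describes the necessary dependence on accuracy, overlap and class balance, up to a factor $\kappa^{o(1)}$ in the exponent.

## A LIMITATIONS

1. **Practicality.** Algorithm 1 has a large exponent. Only Proposition 3 is meant for direct use, and we report no experiments.
2. **Scope of the guarantee.** Like the QUPAC theorem, our results concern the workload loss of the substitute model, rather than accuracy on unseen queries. Without Assumption 2, overlap must hold for the modified corpora as well as the clean one.
3. **Scope of the lower bounds.** They are conditional and allow an arbitrary distance function. A particular trained architecture may be easier to attack.

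## B RELATED WORK

**Greedy guarantees.** The QUPAC paper is the closest earlier work, and the only one we know on this objective. Its ratio comes from Bian et al. (2017). Harshaw et al. (2019) show that $1-e^{-\beta}$ is optimal in the value-oracle model if only a submodularity ratio $\beta$ is known. Under both assumptions, the supermodular curvature bound of Bai and Bilmes (2018) gives $\beta$ when each graph has a single nonempty edit.

Neagu et al. (2026, Theorem 5) determine the exact worst case of greedy and batch greedy in terms of two curvatures. With the inverse curvature $1-\beta$ supplied by the QUPAC theorem, their guarantee is at most $B\beta/(B-1+\beta)$. Proposition 3 exceeds this whenever $B>2$ and $\beta<1$.

**Dense constraint satisfaction.** Rounding by conditioning is due to Barak et al. (2011) and Raghavendra and Tan (2012). Yoshida and Zhou (2014) and Manurangsi and Raghavendra (2016) apply it to Sherali–Adams relaxations of dense problems. Fernandez de la Vega et al. (2005) treat a weighted notion of density over a fixed alphabet.

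These general schemes do not run in polynomial time when the alphabet grows, as the edit sets do here. Indeed, a polynomial-time scheme for general dense instances would solve 3-SAT in time $2^{\tilde O(\sqrt n)}$ (Aaronson et al., 2014); see also Golowich (2026). Anderson et al. (2026) obtain polynomial-time, relative-error results by conditioning for different objectives, arising in low-rank approximation. Cevallos et al. (2015) maximize sums of negative-type distances using concavity, which the products in (3) lack.

**Borrowed tools.** Lemma 7 combines an entropy-type potential with the replace-one argument from algorithmic stability (Bousquet and Elisseeff, 2002). Lemma 5 adapts pipage rounding (Ageev and Sviridenko, 2004). Lemma 8 is a standard finite form of the random embedding of $\ell_2$ into $\ell_1$ (Figiel et al., 1977).

## C PROOFS OF THE TECHNICAL RESULTS

We omit the subscript $\omega$ when the cell is fixed.

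### C.1 PROOF OF LEMMA 2

*Proof.* The hinge term of a pair equals the total length of the cells that both members cover. Hence
$$\mathcal L=\sum_\omega w_\omega(U^0_\omega+U_\omega)(V^0_\omega+V_\omega).$$
That term is minimized by taking the leftmost position of the positive and the rightmost position of the negative. Each graph then covers exactly the cells that it anchors. Thus $\mathcal L_0=\sum_\omega w_\omega U^0_\omega V^0_\omega$, which gives (3).

Now fix a coupled cell. Each non-anchor has an edit under which it does not cover the cell. Apply all these edits simultaneously. If neither member of a pair covers the cell, the positive lies strictly to the left of the negative, so the pair is inactive. Every active partner of a non-anchor is therefore an anchor.

Both classes contain a non-anchor, because the cell is coupled. Applying Assumption 1 to one non-anchor from each class gives (4). □

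### C.2 PROOF OF PROPOSITION 3

*Proof.* By Assumption 2, a graph that covers a cell under $\perp$ is an anchor of it. So $u(c,\perp)=v(c,\perp)=0$, and the linear part
$$W_{\rm lin}=\sum_\omega w_\omega(V^0_\omega U_\omega+U^0_\omega V_\omega)$$
is exactly the sum of the standalone gains. Sorting maximizes $W_{\rm lin}$ over feasible attacks.

Fix a feasible attack and a cell with $UV>0$. By (4),
$$U\le p-U^0\le\tfrac{1-\beta}\beta U^0,\qquad V\le N-p-V^0\le\tfrac{1-\beta}\beta V^0.$$
Therefore $UV\le\frac{1-\beta}{2\beta}(U^0V+V^0U)$. Also $U+V\le B$, so $U,V\le B-1$, and
$$N\,UV\le(B-1)\big(pV+(N-p)U\big)\le\tfrac{B-1}\beta\,(U^0V+V^0U).$$
Summing over cells gives
$$W_{\rm lin}\le W\le\Big(1+\min\Big\{\frac{1-\beta}{2\beta},\frac{B-1}{\beta N}\Big\}\Big)W_{\rm lin},$$
and the ratio follows. □

### C.3 PROOF OF LEMMA 4

We first prove an inequality for exchangeable sequences. It does not depend on how many values the variables can take.

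**Lemma 7.** *Let $Z_1,\dots,Z_{3k}$ be exchangeable random variables with finite range. Let $X_t=u(Z_t)$ and $Y_t=v(Z_t)$, where $u,v$ take values in $[0,1]$. For $s\le2k$, put $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$ and*
$$\bar X_s=\mathbb E[X_{3k}\mid\mathcal F_s],\qquad \bar Y_s=\mathbb E[Y_{3k}\mid\mathcal F_s].$$
*Suppose $\bar X_{2k}\le x_{\max}$ almost surely. Let $b>0$, $\eta\in(0,1]$ and $H=\ln(1+\min\{x_{\max},1/k\}/b)$. If $s$ is an independent uniform element of $\{k,\dots,2k-1\}$, then*
$$\mathbb E[X_1Y_2]-\mathbb E[\bar X_s\bar Y_s]\ \le\ \eta\,\mathbb E[(b+\bar X_s)\bar Y_s]+\frac H{k\eta}\,\mathbb EX_1.\tag{6}$$

*Proof.* Use the convex potential
$$\varphi(x)=(b+x)\ln(1+x/b)-x,\qquad \varphi'(x)=\ln(1+x/b).$$
For $x,x'\ge0$, write $A=b+x$ and $A'=b+x'$, and define
$$\Delta(x',x)=\varphi(x')-\varphi(x)-\varphi'(x)(x'-x)=A'\ln(A'/A)-A'+A\ \ge0.$$
The minimum of $A'\ln(A'/A)-A'-\eta A'$ over $A'>0$ is $-Ae^\eta$. Since $e^\eta\le1+\eta+\eta^2$, it follows that
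$$x'-x\le\eta(b+x)+\Delta(x',x)/\eta.\tag{7}$$

**One conditioning step.** Fix $s<2k$. By exchangeability, $\bar Y_s=\mathbb E[Y_{s+1}\mid\mathcal F_s]$, and
$$\mathbb E[X_1Y_2]=\mathbb E[X_{3k}Y_{s+1}]=\mathbb E[\bar X_{s+1}Y_{s+1}].$$
For this $s$, the left side of (6) thus equals $\mathbb E[Y_{s+1}(\bar X_{s+1}-\bar X_s)]$. By (7) and $0\le Y_{s+1}\le1$, it is at most
$$\eta\,\mathbb E[(b+\bar X_s)\bar Y_s]+\frac1\eta\,\mathbb E\,\Delta(\bar X_{s+1},\bar X_s).$$
The sequence $\bar X_s$ is a martingale, so
$$\mathbb E\Delta(\bar X_{s+1},\bar X_s)=\mathbb E\varphi(\bar X_{s+1})-\mathbb E\varphi(\bar X_s).$$
These terms telescope when we average over $s$. It remains to prove
$$\mathbb E\varphi(\bar X_{2k})-\mathbb E\varphi(\bar X_k)\le H\,\mathbb EX_1.\tag{8}$$

**Bound from the range.** We have $0\le\varphi(x)\le x\varphi'(x)$. So the left side of (8) is at most $\ln(1+x_{\max}/b)\,\mathbb EX_1$.

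**Bound from the first $k$ samples.** Let $\hat X=\frac1k\sum_{t\le k}X_t$. The variable $\bar X_{2k}$ is the conditional expectation of $\frac1k\sum_{t>2k}X_t$, and this average has the same law as $\hat X$. Jensen's inequality gives $\mathbb E\varphi(\bar X_{2k})\le\mathbb E\varphi(\hat X)$. By convexity and exchangeability,
$$\mathbb E\varphi(\hat X)-\mathbb E\varphi(\bar X_k)\le\mathbb E[\varphi'(\hat X)(\hat X-\bar X_k)]=\mathbb E[\varphi'(\hat X)(X_1-X_{k+1})].$$
Let $\hat X'$ be $\hat X$ with $X_1$ replaced by $X_{k+1}$. Swapping $Z_1$ and $Z_{k+1}$ shows that the last expectation equals
$$\mathbb E[X_1(\varphi'(\hat X)-\varphi'(\hat X'))].$$
Since $\hat X\le\hat X'+1/k$ and $\hat X'\ge0$, this is at most $\ln(1+1/(kb))\,\mathbb EX_1$. The two bounds together give (8). □

*Proof of Lemma 4.* Draw $c_1,\dots,c_{3k}$ independently and uniformly from $C$. Draw edits for these graphs from $\mu_{\{c_1,\dots,c_{3k}\}}$, and let $Z_t=(c_t,\delta_{c_t})$. This is an exchangeable sequence on a single probability space, even if $\mu$ does not extend to a distribution on attacks.

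Choose $s$ as in Lemma 7, and let $\pi$ be the conditioning specified by $Z_1,\dots,Z_s$. By consistency of $\mu$, given $\mathcal F_s$, the graph $c_{3k}$ is uniform and its edit follows the corresponding marginal of $\pi$. For a fixed cell, we therefore have
$$U(\pi)=N\bar X_s,\qquad V(\pi)=N\bar Y_s.$$
The relaxation gives $U$, $V$ and $UV$ the values $N\mathbb EX_1$, $N\mathbb EY_1$ and $N^2\mathbb E[X_1Y_2]$, respectively. The first two equal $\mathbb EU(\pi)$ and $\mathbb EV(\pi)$.

Under $\pi$, the product $UV$ has mean $U(\pi)V(\pi)$, because its factors depend on disjoint sets of graphs. For uncoupled cells this product vanishes. Hence
$$\mathrm{val}(\mu)-\mathcal L_0-\mathbb EW(\pi)=N^2\sum_{\omega\text{ coupled}}w_\omega\big(\mathbb E[X_1Y_2]-\mathbb E[\bar X_s\bar Y_s]\big),\tag{9}$$
where $X,Y$ in each summand are defined using $u_\omega,v_\omega$.

Apply Lemma 7 to a coupled cell with $b=U^0/N$, $x_{\max}=p/N$ and $\eta=\varepsilon/2$. By (4),
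$$H\le\ln\big(1+\min\{1/\beta,\ 1/(k\beta\lambda)\}\big).$$
Put $\rho=\min\{1/\beta,\varepsilon/\sqrt\lambda\}$ and $H_0=\ln(1+\rho)$, so that $k\beta\varepsilon^2\ge16H_0$. We claim that $H\le2H_0$. This is immediate if $\rho=1/\beta$. Otherwise $\rho^2=\varepsilon^2/\lambda$, and $H_0\ge\rho/(1+\rho)$ gives
$$1+\frac1{k\beta\lambda}\le1+\frac{\rho^2}{16H_0}\le(1+\rho)^2.$$
This proves the claim. Using also $N\le2V^0/\beta$, we obtain
$$\frac{NH}{k\eta}\le\frac{4H_0}{k\beta\eta}V^0\le\eta V^0.$$
Thus $N^2$ times the right side of (6) is at most
$$\eta\,\mathbb E\big[(U^0+U(\pi))V(\pi)+V^0U(\pi)\big].$$
Summing over coupled cells and comparing with (3) bounds (9) by $\eta\,\mathbb EW(\pi)$. Some outcome of $\pi$ has value at least $\mathbb EW(\pi)$, which proves the lemma. □

### C.4 PROOF OF LEMMA 5

*Proof.* Let $t_c$ be the probability that $\pi$ edits $c$. The value $W(\pi)$ is affine in each marginal. One graph at a time, we can therefore move all the mass $t_c$ onto a single edit $a_c$ without decreasing $W$. Take $a_c=\perp$ when $t_c=0$. Call the resulting distribution $\pi'$.

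With these edits fixed, the expectation of $W$ is a multilinear quadratic $g(t)$. Define
$$r_c=\sum_{\omega\text{ coupled}}w_\omega\,|u_\omega(c,a_c)-u_\omega(c,\perp)|,\qquad \Psi(t)=g(t)-\sum_c r_c\,t_c(1-t_c).$$
By (3), the coefficient of $t_ct_{c'}$ in $g$ has absolute value at most $r_c+r_{c'}$. So $\Psi$ is convex along each direction $\mathbf e_c-\mathbf e_{c'}$. It is also convex along each $\mathbf e_c$.

While two coordinates are fractional, vary them within $[0,1]$ with their sum fixed, and move to the endpoint with larger $\Psi$. Each step makes another coordinate integral. If one fractional coordinate remains, set it to the better of $0$ and $1$. This respects the budget because $B$ is an integer. At integral points $\Psi=W$, so the resulting attack $\delta$ satisfies
$$W(\delta)\ge W(\pi')-\sum_c r_c\,t_c(1-t_c),$$
where $t$ is the initial vector.

Whenever $u_\omega(c,a_c)\ne u_\omega(c,\perp)$, the mean of $u_\omega(c,\cdot)$ under $\pi'$ is $t_c$ or $1-t_c$. Either is at least $t_c(1-t_c)$. By (4) and (3),
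$$\sum_c r_c\,t_c(1-t_c)\le\sum_{\omega\text{ coupled}}w_\omega U_\omega(\pi')\le\frac2{\beta N}W(\pi').$$
Since $W(\pi')\ge W(\pi)$ and $\beta N\ge2$, the lemma follows. □

### C.5 PROOF OF THEOREM 1

*Proof.* The minimum in (2) is at least $\varepsilon$, and $\ln(1+\varepsilon)\ge\varepsilon/2$. Hence $\kappa\ge1/(2\beta\varepsilon)$, so $k=O(\kappa)$ and $k\ge8/(\beta\varepsilon)$.

If $N\le k$, enumeration is exact and takes time $|I|^{O(k)}$. Otherwise $2/(\beta N)\le\varepsilon/4$, and Lemmas 4 and 5 give
$$W(\hat\delta)\ge\frac{1-\varepsilon/4}{1+\varepsilon/2}(\mathrm{OPT}-\mathcal L_0)\ge(1-\varepsilon)(\mathrm{OPT}-\mathcal L_0).$$
The linear program has bit length $|I|^{O(k)}$ and can be solved exactly in time polynomial in that length. There are $|I|^{O(k)}$ conditionings, and their evaluation and rounding use only rational arithmetic. The total time is $|I|^{O(\kappa)}$. □

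### C.6 PROOF OF THEOREM 6

**Binary queries.** Both reductions use the following kind of query. Choose $p$ positives. Fix $U^0=\lceil\beta p\rceil$ of them at position $1$, and fix $V^0=\lceil\beta(N-p)\rceil$ negatives at position $0$.

Every other positive has position $u$, and every other negative has position $1-v$. Here $u,v\in\{0,1\}$ depend on the graph's own edit. They equal $0$ under $\perp$ and wherever we do not specify them. Graphs for which we do specify them are called *movers*.

Every pair containing a fixed graph is active, so Assumption 1 holds. Assumption 2 holds by construction. The loss of the query is $(U^0+U)(V^0+V)$, where $U=\sum u$ and $V=\sum v$. Since $B=N$ and edits never reduce the loss, we may assume that every graph that has a nonempty edit uses one.

**Realization by graphs.** Such tables arise from actual subgraph instances, with polynomial overhead. Let query $q=1,2,\dots$ be the cycle of length $q+2$. Let $G_c$ be the disjoint union of its positive queries, a long path, and enough isolated vertices to give the corpus graphs distinct orders.

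Deleting different edges in the first half of the path preserves all labels and gives non-isomorphic graphs. These represent the prescribed edits. Define the distances on isomorphism classes accordingly, and give every other label-preserving flip the distances of $\perp$. This only adds duplicates of existing edits.

**(1) Proof of W[1]-hardness.**

*Proof.* We reduce from Multicolored Clique with $t\ge2$ colors, which is W[1]-hard (Fellows et al., 2009). We may assume that every two color classes are joined by an edge.

Create one corpus graph per color, whose nonempty edits are the vertices of that color. Create one per pair of colors, whose nonempty edits are the edges between them. Pad the corpus so that $N=O(t^2)$ is divisible by $4$. For each pair of colors and each of its two members, a *test* asks whether the chosen edge contains the chosen vertex. All $t(t-1)$ tests can pass if and only if a multicolored clique exists.

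Name the vertices by distinct nonzero vectors in a binary vector space of linear size. For each test and each vector $w$, create a binary query with $p=N/2$. The color graph is a positive mover, and its $u$ is the inner product modulo $2$ of $w$ with its chosen vertex. The pair graph is a negative mover, and its $v$ is the inner product of $w$ with the relevant endpoint of its chosen edge.

Distinct nonzero binary vectors are linearly independent. The loss averaged over $w$ is therefore
$$\frac{N^2}{16}+\frac N4+\frac14+\frac14\,\mathbf 1[\text{the test passes}].$$
Thus $\mathrm{OPT}/|Q|=O(t^4)$, and it drops by at least $1/(4t^2)$ when there is no clique. Accuracy $\varepsilon=\Theta(t^{-6})$, with a small enough constant, distinguishes the two cases. □

**(2) Proof of the lower bound on the exponent.**

We use the quasi-linear PCP theorem (Dinur, 2007), followed by the degree reduction of Papadimitriou and Yannakakis (1991). Together they give constants $d,\sigma_0>0$ and a polynomial-time map with the following properties.

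- A 3-CNF formula with $n_0$ clauses becomes one with $n\le n_0\,\mathrm{polylog}\,n_0$ clauses, in which each variable occurs at most $d$ times.
- Satisfiable formulas remain satisfiable.
- If the input is unsatisfiable, every assignment falsifies at least $\sigma_0n$ output clauses.

We also need a small set of sign vectors that measures Euclidean length. Put $\vartheta=\sqrt{2/\pi}>3/4$.

**Lemma 8.** *For each rational $\tau>0$ there are an integer $h_0\ge1$ and an even integer $C_1\ge2$ with the following property. For $h\ge h_0$ and $M=C_1h$, one can find $\xi^1,\dots,\xi^M\in\{\pm1\}^h$ in time $2^{O(h^2)}$ such that*
$$\Big|\frac1M\sum_g|\langle\xi^g,z\rangle|-\vartheta\|z\|_2\Big|\le2\tau\sqrt h\qquad\text{for all }z\in\{-1,0,1\}^h.$$

*Proof.* Let $f(s)$ be the expected absolute value of a sum of $s$ independent uniform signs. By the central limit theorem and uniform integrability, $f(s)/\sqrt s\to\vartheta$. For large $h$, this gives $|f(s)-\vartheta\sqrt s|\le\tau\sqrt h$ for all $s\le h$.

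Choose the $Mh$ signs at random. For fixed $z$, the average in the statement has mean $f(\|z\|_2^2)$, and changing one sign changes it by at most $2/M$. By McDiarmid's inequality, it deviates from its mean by more than $\tau\sqrt h$ with probability at most $2e^{-\tau^2M/2}$. This is below $3^{-h}$ for large $C_1$. A union bound over $z$ proves existence, and exhaustive search finds suitable vectors. □

*Proof of part (2).* Fix a positive rational $\sigma\le\sigma_0/(6d)$, and apply Lemma 8 with $\tau=\sigma/16$. Let $r=\lfloor1/\beta\rfloor\ge2$. We will choose integers $\ell\ge1$ and $h\ge h_0$ with $\lambda h\le h_0$. Put $K=r\ell h$, and suppose $K\le n$. All constants in the construction are absolute.

**Equality tests.** Split the clauses evenly into $K$ groups, and the at most $3n$ variables evenly into $K$ groups. A variable group chooses values for its variables. A clause group chooses a satisfying assignment separately for each of its clauses. Every occurrence of a variable gives a test of equality between two signs, one from a group of each kind.

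The tests form a bipartite multigraph of maximum degree at most $m=3d\lceil n/K\rceil$, and each group has at most $2^m$ choices. Add dummy tests, with both signs always $+1$, until the multigraph is $m$-regular. Decompose it into $m$ perfect matchings.

There are $mK\le6dn$ tests. If the formula is satisfiable, all can pass. Otherwise at least a $\sigma$ fraction fail, since each falsified clause causes a failed test.

Index the tests of matching $j$ by $(b,s,i)\in[r]\times[\ell]\times[h]$. Let $z_{j,b,s}\in\{-1,0,1\}^h$ have as its $i$-th entry the average of the two signs in that test. Then $\|z_{j,b,s}\|_2^2$ counts the passing tests in this block.

**Corpus.** Create one graph for each of the $2K$ groups, with the group's choices as nonempty edits. Also create one *selector* graph for each $(b,s,g)\in[r]\times[\ell]\times[M]$, whose nonempty edits are the vectors $\psi^{b,s,g}\in\{\pm1\}^m$. The corpus size is $N=(2+C_1)K$.

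**Workload.** For every $j\in[m]$, $b\in[r]$, $g\in[M]$ and $\chi\in\{\pm1\}^\ell$, create a binary query with $p=\max\{\lceil\lambda N\rceil,2\ell\}$ and the following movers.

- For each $s$, the selector $(b,s,g)$ is a positive mover with $u=(1+\chi_s\psi^{b,s,g}_j)/2$.
- For each $s,i$, both groups in test $(b,s,i)$ of matching $j$ are negative movers. A group whose sign in that test is $\nu$ has $v=(1+\chi_s\xi^g_i\nu)/2$.

The negative movers are distinct because their tests lie in one matching. Since $N$ is even and $N\ge4K$, we have $\lambda N\le p\le N/2$. There is room for all movers, since $\beta\le1/2$ gives
$$p-U^0\ge\lfloor p/2\rfloor\ge\ell,\qquad N-p-V^0\ge\lfloor N/4\rfloor\ge2\ell h.$$
Other graphs fill the remaining roles arbitrarily. Finally, $\beta N=O(\ell h)$ and $\lambda h\le h_0$ give $U^0=O(\ell)$ and $V^0=O(\ell h)$.

**Value.** In the query $(j,b,g,\chi)$,
$$U=\frac\ell2+\frac12\sum_s\chi_s\psi^{b,s,g}_j,\qquad V=\ell h+\sum_s\chi_s\langle\xi^g,z_{j,b,s}\rangle.$$
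Its loss, averaged over $\chi$, is
$$\Lambda+\frac12\sum_s\psi^{b,s,g}_j\langle\xi^g,z_{j,b,s}\rangle,\qquad \Lambda=(U^0+\ell/2)(V^0+\ell h)=O(\ell^2h).$$
The selector coordinates can be optimized separately. Hence
$$\frac{\mathrm{OPT}}{|Q|}=\Lambda+\frac\ell2\max_{\text{group choices}}\ \operatorname*{avg}_{j,b,s,g}|\langle\xi^g,z_{j,b,s}\rangle|.$$

If the formula is satisfiable, all blocks can have norm $\sqrt h$. By Lemma 8, the maximum is then at least $(\vartheta-2\tau)\sqrt h$.

Otherwise the average block norm is at most $\sqrt{(1-\sigma)h}\le(1-\sigma/2)\sqrt h$. The maximum is then at most $((1-\sigma/2)\vartheta+2\tau)\sqrt h$.

The resulting thresholds for $\mathrm{OPT}/|Q|$ are both $O(\ell^2h)$ and differ by at least $\sigma\ell\sqrt h/16$. Their relative gap is therefore at least $c_0/(\ell\sqrt h)$, for an absolute rational constant $c_0>0$.

**Parameters.** Put $\varepsilon'=2\varepsilon/c_0$. Choose $\varepsilon_0$ so that $\varepsilon\le\varepsilon_0$ implies $(\varepsilon')^{-2}\ge h_0$, and set
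$$h=\max\big\{h_0,\ \lfloor\min\{1/\lambda,(\varepsilon')^{-2}\}\rfloor\big\},\qquad \ell=\big\lfloor1/(\varepsilon'\sqrt h)\big\rfloor\ge1.$$
Then $\lambda h\le h_0$, and the relative gap is at least $2\varepsilon$. So a $(1-\varepsilon)$-approximation decides satisfiability. Moreover,
$$K=\Theta\Big(\frac{\min\{1,\varepsilon/\sqrt\lambda\}}{\beta\varepsilon^2}\Big).$$
Comparing with (2) and using $K\ge r$, we get $K=O(\kappa)$ and $\kappa=O(K\log K)$. The instance has size $2^{O(K+m)}$ and is built in time $2^{O(K^2+m)}$.

**Running time.** Suppose the algorithm in the statement exists. We may assume $D\ge2$ and $\zeta<1$. Use the parameters with index $t=\lceil n^{1/(2D)}\rceil$. For large $n$ we have $K=O(t)$, $K\le n$ and $m=O(n\log t/t)$. Building and solving the instance takes time
$$2^{O(t^D+t^2+n\,t^{-\zeta}\log t)}=2^{O(n^{1-\zeta'})}$$
for some $\zeta'>0$. Since $n\le n_0\,\mathrm{polylog}\,n_0$, this contradicts SH. □
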